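\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathrm{F}}

\title{Why the Random Features Spectrum Needs No Replicas:\\ A Short Proof by Expected Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models generalize well before they memorize. Bonnaire, Urfin, Biroli and M\'ezard trace this delay to the spectrum of a noise-averaged random features matrix $U$, which they obtain from a Gaussian equivalence principle followed by a replica computation. We give a short rigorous proof of their equations that uses neither. It rests on one elementary lemma: the regularized Gram determinant of independent vectors agrees, on the exponential scale, with its expectation, which is explicit. We apply the lemma to the neurons and then to the samples. This expresses the log-determinant of $U$ as a convex minimization in two variables, and the equations follow by differentiation. The proof covers general covariance, non-Gaussian data and non-smooth activations. It requires concentration of quadratic forms of the data, a hypothesis that the original statement omits and without which it is false. Gaussian equivalence and the two-bulk structure of the spectrum follow as consequences.
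\end{abstract}

\section{Introduction}

A diffusion model trained on $n$ samples first produces new data and only later reproduces its training set. Bonnaire, Urfin, Biroli and M\'ezard \cite{BUBM} observed that the first stage takes a time independent of $n$ and the second a time proportional to $n$. They explain this in the random features model of \cite{GVM}, where relaxation times are inverse eigenvalues of a matrix $U$. Their Theorem~3.1 gives three equations for the limiting spectrum of $U$. Their informal Theorem~3.2 deduces that it has two bulks, one for each timescale.

The matrix $U$ is awkward because it is nonlinear in the weights and because, once the diffusion noise is averaged, each sample contributes a term of high rank. In \cite{BUBM} it is replaced by a Gaussian surrogate through an entrywise expansion, and the surrogate is treated with replicas and six matrix order parameters. Neither step is rigorous as it stands. We show that both can be skipped.

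\paragraph*{Contributions and theoretical picture.}
Let $K$ be the Gram matrix of $m$ i.i.d.\ vectors with second moment operator $T$, whose quadratic forms concentrate. Lemma~\ref{lem:det} says that, for $\ell>0$,
\begin{equation}\label{eq:idea}
\frac1m\log\det(\ell+K)\approx\frac1m\log\E\det(\ell+K)\approx\min_{q>0}\Big\{\ell q-1-\log q+\frac1m\log\det(1+mqT)\Big\}.
\end{equation}
The first approximation holds because the determinant is an affine function of one quadratic form in each vector. The second comes from the Cauchy--Binet formula. The main theorem then takes three steps.
\begin{enumerate}
\item Given the data, $U$ is the Gram matrix of $p$ i.i.d.\ neurons, so \eqref{eq:idea} applies.
\item A scalar second moment estimate turns the remaining determinant into a Gram determinant of the $n$ samples, so \eqref{eq:idea} applies again.
\item The resulting minimum over two variables is differentiated.
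\end{enumerate}
No resolvent is expanded and no stability analysis of a fixed point is needed. Uniqueness of the solution comes from convexity. Besides textbook linear algebra and analysis, the proof uses only Mehler's formula and the Gaussian Poincar\'e inequality.

\paragraph*{Related works.}
\begin{itemize}
\item The closest derivation besides \cite{BUBM} is that of George, Veiga and Macris \cite{GVM}, for Gaussian data that are isotropic on a subspace. It takes Gaussian equivalence and the theory of linear pencils as inputs. Extensions to mixtures \cite{Nico} and to kernels with finitely many noise draws \cite{Urfin} use replicas. Resolvent methods for random features with data augmentation are developed in \cite{Mor}.
\item Conditioning on the data to make the neurons independent is an idea from the study of the conjugate kernel \cite{LLC,FW}. The form of the operator in Lemma~\ref{lem:neuron}(c), a linear term plus one term per sample, is also known. Latourelle-Vigeant et al.\ \cite{LV} establish such a linearization under a log-Sobolev inequality, extending \cite{EK}. We need only a Hilbert--Schmidt version, which we prove directly.
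\item The identity \eqref{eq:gf} for expected determinants appears in \cite{Der,DLM}. Averaging a determinant one rank-one term at a time is familiar from \cite{MSS}, and the agreement of typical and expected determinants is studied for many ensembles in \cite{BBM}. The right side of \eqref{eq:idea} is a form of the Shannon transform of the Marchenko--Pastur law \cite{MP,TV}. That law has resolvent proofs under concentration of quadratic forms \cite{BZ,Yas1}. What we add is the direct proof of \eqref{eq:idea} and its double application to $U$.
\end{itemize}

\paragraph*{Setting: score learning with random features.}
Fix $t>0$ and let $\Delta_t=1-e^{-2t}$. The columns $x^1,\dots,x^n$ of $X\in\R^{d\times n}$ are i.i.d., with $\Sigma=\E xx^T$. The rows $w_1,\dots,w_p$ of $W\in\R^{p\times d}$ are i.i.d.\ $\mathcal N(0,I_d)$ and independent of $X$. A noisy training point is
\[
y=e^{-t}x^\nu+\sqrt{\Delta_t}\,\xi,\qquad \nu\text{ uniform on }\{1,\dots,n\},\quad \xi\sim\mathcal N(0,I_d).
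\]
For an activation $\sigma$ acting entrywise, set
\[
U=\E_{\nu,\xi}\big[\sigma(Wy/\sqrt d)\,\sigma(Wy/\sqrt d)^T\big],\qquad V=\E_{\nu,\xi}\big[\sigma(Wy/\sqrt d)\,\xi^T\big].
\]
The training loss of $A\in\R^{d\times p}$ is $\mathcal L_{\rm train}(A)=\frac1d\E_{\nu,\xi}\|\sqrt{\Delta_t/p}\,A\sigma(Wy/\sqrt d)+\xi\|^2$. Replacing $x^\nu$ by a fresh sample turns $\mathcal L_{\rm train}$ into $\mathcal L_{\rm test}$ and $U$ into $\tilde U=\E_XU$. The flow $\dot A=-d^2\nabla\mathcal L_{\rm train}$ started at $0$ is
\begin{equation}\label{eq:flow}
A(\tau)=-\sqrt{p/\Delta_t}\;V^TU^{-1}\big(1-e^{-2\Delta_t\tau U/\psi_p}\big).
\end{equation}
Throughout, $d\to\infty$ with $\psi_p=p/d$ and $\psi_n=n/d$ fixed.

\section{Spectrum of a Random Features Network}

\paragraph*{Notations.}
We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_\F$ for the Hilbert--Schmidt norm and $\|\cdot\|_1$ for the trace norm. The variable $g$ is a standard Gaussian. Limits of random quantities are in probability.

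\paragraph*{Assumptions.}
\begin{itemize}
\item[(i)] $\|\Sigma\|$ is bounded, and the spectral distribution of $\Sigma$ converges to a law $\rho_\Sigma$ with mean $\sigma_x^2>0$. We put $\Sigma_t=e^{-2t}\Sigma+\Delta_t$ and $\Gamma_t^2=e^{-2t}\sigma_x^2+\Delta_t$.
\item[(ii)] Quadratic forms concentrate: $\sup_{0\preceq Q\preceq 1}\E|x^TQx-\Tr Q\Sigma|=o(d)$.
\item[(iii)] The activation has a centered Hermite expansion $\sigma(\Gamma_tg)=\sum_{k\ge1}\mu_kHe_k(g)/\sqrt{k!}$ in $L^2$.
\item[(iv)] Let $h=w_i\cdot y/\sqrt d$, with $i$ uniform. There are events $\mathcal E_d$, determined by $(W,X)$ and of probability tending to one, such that the variables $1_{\mathcal E_d}\sigma(h)^2$ are uniformly integrable.
\end{itemize}
Assumptions (ii) and (iv) are not written in \cite{BUBM}, which asks instead for sub-Gaussian coordinates. We discuss both in Supplementary Material (SM) Sect.~\ref{sm:hyp}. With sub-Gaussian tails in place of (ii), the theorem is false. Condition (ii) is the usual weak hypothesis for the Marchenko--Pastur law \cite{Yas1,Yas2}. Condition (iv) is tacitly used in \cite{BUBM}. It holds for every polynomially bounded $\sigma$ when the coordinates are sub-Gaussian, and for every $\sigma$ in (iii) when the data are Gaussian with $\Tr\Sigma/d=\sigma_x^2$.

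\paragraph*{The equations as a convex minimization.}
Let $\kappa(\theta)=\sum_{k\ge2}\mu_k^2\theta^k$ and $\theta_t=e^{-2t}\sigma_x^2/\Gamma_t^2$. Define
\begin{equation}\label{eq:const}
a_t=\frac{\mu_1}{\Gamma_t},\quad b_t=\sqrt{\Delta_t}\,a_t,\quad v_t^2=\kappa(\theta_t),\quad s_t^2=\kappa(1)-\kappa(\theta_t),\quad c_t=a_t^2e^{-2t}.
\end{equation}
By Mehler's formula, $a_t,b_t,v_t,s_t$ are the constants of \cite{BUBM}. The traces of interest are\footnote{The factor $1/d$ in $r_d$ and $s_d$ is missing from the printed statement in \cite{BUBM}. Its equations require this factor, since they give $s\sim q$ as $z\to-\infty$.}
\[
q_d(z)=\frac1p\Tr(U-z)^{-1},\quad r_d(z)=\frac1{pd}\Tr\big[\Sigma W^T(U-z)^{-1}W\big],\quad s_d(z)=\frac1{pd}\Tr\big[W^T(U-z)^{-1}W\big].
\]

\begin{thm}[Theorem 3.1 of \cite{BUBM}]\label{thm:main}
Assume (i)--(iv). For every $z\in\mathbb C\setminus[0,\infty)$, the traces $q_d,r_d,s_d$ converge to deterministic limits $q,r,s$, analytic in $z$. With
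\begin{equation}\label{eq:u}
\frac1u=1+\frac{\psi_p}{\psi_n}\,(c_tr+v_t^2q),
\end{equation}
$\hat s=b_t^2\psi_p+1/q$ and $\hat r=\psi_pc_tu$, these limits satisfy
\begin{gather}
s=\int\frac{\dd\rho_\Sigma(\lambda)}{\hat s+\lambda\hat r},\qquad r=\int\frac{\lambda\,\dd\rho_\Sigma(\lambda)}{\hat s+\lambda\hat r},\label{eq:rs}\\
\psi_p(s_t^2-z)+\psi_pv_t^2u+\frac{1-\psi_p}{q}-\frac{s}{q^2}=0.\label{eq:q}
\end{gather}
For $z<0$ they are the only positive solution. The spectral distribution of $U$ converges weakly to the probability measure $\rho$ with Stieltjes transform $q$, so $\rho$ is the weak limit of $\frac1\pi\operatorname{Im}q(\lambda+i\varepsilon)\,\dd\lambda$ as $\varepsilon\downarrow0$.
\end{thm}

All of this comes from one formula. For $\ell>0$ and $\alpha,\beta\ge0$ we prove that
\begin{equation}\label{eq:free}
F_d(\ell,\alpha,\beta):=\frac1p\log\det\Big(U+\ell+\frac{W(\alpha+\beta\Sigma)W^T}{d}\Big)\longrightarrow F(\ell,\alpha,\beta):=\min_{q,u>0}S(q,u),
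\end{equation}
where
\begin{align*}
S(q,u)={}&(\ell+s_t^2+v_t^2u)\,q-1-\log q+\frac{\psi_n}{\psi_p}(u-1-\log u)\\
&+\frac1{\psi_p}\int\log\Big(1+\psi_pq\big[b_t^2+\alpha+(c_tu+\beta)\lambda\big]\Big)\dd\rho_\Sigma(\lambda).
\end{align*}
Equations \eqref{eq:u} and \eqref{eq:q} say that $S$ is stationary, and \eqref{eq:rs} gives its derivatives in $\alpha$ and $\beta$.

\paragraph*{Emergence of the two bulks.}
We next give a quantitative form of the informal theorem of \cite{BUBM}. Put
\[
\psi=\min(\psi_p,\psi_n),\qquad \lambda_\pm=s_t^2+v_t^2\big(1\pm\sqrt{\psi_p/\psi_n}\big)^2.
\]
Let $\Omega\in\R^{p\times n}$ be standard Gaussian, and let $\rho_{\rm MP}$ be the limit law of the nonzero eigenvalues of $v_t^2\Omega\Omega^T/n$, shifted by $s_t^2$. It has a density with support $[\lambda_-,\lambda_+]$ \cite{MP}.

\begin{thm}[Theorem 3.2 of \cite{BUBM}, made precise]\label{thm:bulks}
Assume (i)--(iv), $\mu_1\ne0$, $\kappa\not\equiv0$ and $\psi\ge2$. For the claims on $\tilde U$ and $\mathcal L_{\rm test}$, assume (iv) also with a fresh sample in place of $x^\nu$. Then
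\[
\rho=\Big(1-\frac{1+\psi_n}{\psi_p}\Big)_+\delta_{s_t^2}+\frac{\min(\psi_n,\psi_p-1)}{\psi_p}\,\rho_1+\frac1{\psi_p}\,\rho_2,
\]
where $\rho_1,\rho_2$ are atomless probability measures. The following hold with $C$ independent of $\psi_p,\psi_n$.
\begin{itemize}
\item[(a)] $\rho_1$ is supported in $[s_t^2,\lambda_+]$ and $\rho_2$ in $[\psi_p/C,C\psi_p]$. If $\psi_p\ge4\psi_n$, then $\rho_1$ is supported in $[\psi_p/(C\psi_n),C\psi_p/\psi_n]$.
\item[(b)] The distribution functions of $\rho_1$ and $\rho_{\rm MP}$ differ by at most $2/\psi$.
\item[(c)] $\tilde U$ has limit law $(1-1/\psi_p)\delta_{s_t^2+v_t^2}+\tilde\rho/\psi_p$, with $\tilde\rho$ independent of $\psi_n$. The quantiles of $\rho_2$ and $\tilde\rho$ differ by at most $C\psi_p/\sqrt\psi$.
\item[(d)] Suppose the atom is present, and let $P_\varepsilon$ be the spectral projector of $U$ on $[s_t^2-\varepsilon,s_t^2+\varepsilon]$. For either loss, $\sup_\tau\big|\mathcal L(A(\tau))^{1/2}-\mathcal L(A(\tau)(1-P_\varepsilon))^{1/2}\big|\to0$ as $d\to\infty$ and then $\varepsilon\to0$.
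\end{itemize}
\end{thm}

The cases $\psi_p>1+\psi_n$ and $\psi_p\le1+\psi_n$ give the weights of Regimes I and II in \cite{BUBM}. By \eqref{eq:flow} and (a), when $\psi_p\gg\psi_n\gg1$ the two bulks relax in times of order $1$ and $\psi_n$. These are the generalization and memorization times. The statement in \cite{BUBM} that $\rho_1$ has support $[\lambda_-,\lambda_+]$ has to be read as in (b), because a fraction $1/\psi_n$ of $\rho_1$ can lie below $\lambda_-$ (SM Sect.~\ref{sm:hyp}). Both theorems are proved in SM Sect.~\ref{sm:proofs}.

\section{Conclusions}

The equations for the spectrum of $U$ are the optimality conditions of a convex problem with one variable for the neurons and one for the samples. Each variable comes from one expected determinant. The nonlinearity enters through two numbers: $v_t^2$ is its covariance between two noisy copies of a sample, and $s_t^2$ is the rest of its variance.

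\paragraph*{Limitations and future works.}
\begin{itemize}
\item As in \cite{BUBM}, the results concern limiting spectral distributions at fixed $t$. They do not exclude $o(d)$ outlying eigenvalues.
\item Assumptions (ii) and (iv) are qualitative, so we obtain no rate in $d$. We do not claim that (iv) is the weakest tail condition for Theorem~\ref{thm:main}.
\item Mixtures whose classes have different norms violate (ii). Treating them would require a version of Lemma~\ref{lem:det} with one variable per class.
\end{itemize}

\newpage
\appendix
\begin{center}{\large\bf Supplementary Material (SM)}\end{center}

Sects.~\ref{sm:not}--\ref{sm:main} contain the whole proof of Theorem~\ref{thm:main}. Sect.~\ref{sm:bulks} deduces Theorem~\ref{thm:bulks}. Sect.~\ref{sm:hyp} compares our statements with those of \cite{BUBM} and is not used in the proofs.

\section{Proofs of the analytical results}\label{sm:proofs}

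\subsection{Notations}\label{sm:not}

For a square integrable random vector $\phi$ in a separable real Hilbert space, with $T=\E\,\phi\otimes\phi$, put
\[
\delta(\phi)=\sup_{0\preceq Q\preceq1}\E\big|\langle\phi,Q\phi\rangle-\Tr QT\big|.
\]
For positive trace class operators $M,M'$ we have
\begin{align}
|\log\det(1+M)-\log\det(1+M')|&\le\|M-M'\|_1,\label{eq:P1}\\
|\log\det(1+M)-\log\det(1+M')-\Tr(M-M')|&\le(\Tr M+\Tr M')^{1/2}\,\|M-M'\|_\F.\label{eq:P2}
\end{align}
Indeed, at a point $M''$ of the segment from $M'$ to $M$, the derivative of $\log\det(1+\cdot)$ is $\Tr[(1+M'')^{-1}(M-M')]$. Moreover $\|(1+M'')^{-1}\|\le1$ and $\|1-(1+M'')^{-1}\|_\F^2\le\Tr M''$.

We use two classical Gaussian facts. Mehler's formula states that $\E He_j(g)He_k(g')=k!\,\theta^k1_{j=k}$ for jointly Gaussian standard variables with correlation $\theta$. The Poincar\'e inequality states that $\operatorname{Var}f(w)\le\E\|\nabla f(w)\|^2$ for locally Lipschitz $f$ and $w\sim\mathcal N(0,I_d)$.

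\subsection{Closed form of a Gram determinant}

\begin{lemma}\label{lem:det}
Let $K$ be the Gram matrix of $m$ independent copies of $\phi$, and suppose $\Tr T\le C_0$. For $\ell>0$,
\[
\E\Big|\frac1m\log\det(\ell+K)-\min_{q>0}\Big\{\ell q-1-\log q+\frac1m\log\det(1+mqT)\Big\}\Big|\le\frac{\delta(\phi)}{\ell}+\frac{C(\ell,C_0)}{\sqrt m}.
\]
The minimizer lies in $[1/(\ell+C_0),1/\ell]$.
\end{lemma}

\begin{proof}
Take copies $\phi_1,\phi_2,\dots$ and let $D_k=\ell^k\det(1+\ell^{-1}\sum_{i\le k}\phi_i\otimes\phi_i)$, so that $D_m=\det(\ell+K)$. The rank-one update formula gives
\begin{equation}\label{eq:rank1}
D_{k+1}=D_k\big(\ell+\langle\phi_{k+1},Q\phi_{k+1}\rangle\big),\qquad 0\preceq Q=\Big(1+\ell^{-1}\sum_{i\le k}\phi_i\otimes\phi_i\Big)^{-1}\preceq1.
\end{equation}
In particular $\ell\le\E D_{k+1}/\E D_k\le\ell+C_0$.

\textbf{Replacing the determinant by its mean.}
Let $Y_k=\E[D_m\mid\phi_1,\dots,\phi_k]$. Since $D_m$ is symmetric in the vectors, \eqref{eq:rank1} gives $D_m=D'(\ell+\langle\phi_k,Q'\phi_k\rangle)$, where $D'>0$ and $0\preceq Q'\preceq1$ do not involve $\phi_k$. Let $\bar D$ and $\bar D\bar Q$ be the averages of $D'$ and $D'Q'$ over $\phi_{k+1},\dots,\phi_m$. Both depend only on $\phi_1,\dots,\phi_{k-1}$, we have $0\preceq\bar Q\preceq1$, and
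\[
Y_k=\bar D\big(\ell+\langle\phi_k,\bar Q\phi_k\rangle\big),\qquad Y_{k-1}=\bar D\big(\ell+\Tr\bar QT\big).
\]
Hence $\E|\log Y_k-\log Y_{k-1}|\le\delta(\phi)/\ell$. Summing over $k$ gives $\E|\log D_m-\log\E D_m|\le m\,\delta(\phi)/\ell$.

\textbf{Computing the mean.}
In an eigenbasis of $T$, the coordinates of $\phi$ are orthogonal in $L^2$, and their second moments are the eigenvalues $\lambda_j$. By Cauchy--Binet, the Gram determinant of $k$ copies is the sum of the squared $k\times k$ minors of their coordinates. The squared minor on a set $I$ of coordinates has mean $k!\prod_{j\in I}\lambda_j$, since cross terms between distinct permutations vanish. Expanding $D_k$ in principal minors of the Gram matrix therefore yields
\begin{equation}\label{eq:gf}
f(\zeta):=\sum_{k\ge0}\frac{\zeta^k}{k!}\,\E D_k=e^{\ell\zeta}\prod_j(1+\zeta\lambda_j)=e^{\ell\zeta}\det(1+\zeta T).
\end{equation}

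\textbf{Extracting the coefficient.}
With $\zeta=mq$, the function to be minimized is $\frac1m\log[(m/e)^mf(\zeta)/\zeta^m]$. Fix a minimizing $\zeta$, so that $\zeta f'(\zeta)/f(\zeta)=m$, and set
\[
\pi_k=\frac{\zeta^k\,\E D_k}{k!\,f(\zeta)}.
\]
By \eqref{eq:gf}, $\pi$ is the law of a Poisson variable of mean $\ell\zeta$ plus independent Bernoulli variables of means $\zeta\lambda_j/(1+\zeta\lambda_j)$. Its mean is $m$. So $\ell\zeta\le m\le(\ell+C_0)\zeta$, and its variance is at most $m$.

By Chebyshev's inequality, some $k$ with $|k-m|\le2\sqrt m$ has $\pi_k\ge1/(7\sqrt m)$. In this window the ratios $\pi_{j+1}/\pi_j=\frac{\zeta}{j+1}\,\E D_{j+1}/\E D_j$ lie between positive constants depending on $\ell,C_0$. Thus $\log\pi_m=O(\sqrt m)$. Since $\E D_m=\pi_m\,m!\,f(\zeta)/\zeta^m$, Stirling's formula finishes the proof.
\end{proof}

\subsection{Covariance of one neuron}

The terms of $y^TQy-\Tr Q\Sigma_t$ that involve $\xi$ are centered and have variance $O(d)$. So $y$ satisfies (ii) with $\Sigma_t$ in place of $\Sigma$. In particular $\gamma:=\|y\|/\sqrt d\to\Gamma_t$ in $L^2$. Write $\hat y=y/\|y\|$.

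\begin{lemma}[Angles]\label{lem:angle}
Let $y,y'$ be independent noisy samples and $\theta=\hat y\cdot\hat y'$. Then $\E\theta^2=O(1/d)$ and $\E\theta^4=o(1/d)$.
\end{lemma}

\begin{proof}
The part of the noise orthogonal to the clean sample gives $\|y'\|^2\ge\Delta_t\chi^2_{d-1}$, so $\PP(\|y'\|^2<\Delta_td/2)=O(1/d)$. As $\|\Sigma_t\|$ is bounded, it follows that $\E[\theta^2\mid y]\le C/d$. Fix $\varepsilon>0$ and let $\pi(y)=\PP(\theta^2>\varepsilon\mid y)\le C/(\varepsilon d)$. Since $\E\theta^4\le C\varepsilon/d+\E\pi$, it suffices to prove $\E\pi=o(1/d)$.

Let $P$ project onto the span of $m=\lfloor\eta d\rfloor$ independent copies of $y'$. Choose $\eta>0$ so small that $m\pi\le1$ and $\eta\|\Sigma_t\|\le\varepsilon\Gamma_t^2/2$. By (ii), $\|Py\|^2\le m\|\Sigma_t\|+o_\PP(d)$, so $\PP(\|P\hat y\|^2>\varepsilon)\to0$. This event occurs whenever one of the copies has $\theta^2>\varepsilon$. Its probability is therefore at least $\E[1-(1-\pi)^m]\ge m\,\E\pi/2$.
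\end{proof}

Fix $B=\alpha+\beta\Sigma$ and condition on $X$. The matrix $U+WBW^T/d$ is the Gram matrix of the i.i.d.\ vectors $\varphi(w_i)$, where
\[
\varphi(w)=\sigma(w\cdot y/\sqrt d)\oplus B^{1/2}w/\sqrt d\ \in\ \mathcal H:=L^2(\nu,\xi)\oplus\R^d.
\]
Let $\sigma_\perp(g)=\sigma(\Gamma_tg)-\mu_1g$. We normalize $y$ inside this nonlinear part and set
\[
\phi(w)=Lw+\sigma_\perp(w\cdot\hat y),\qquad Lw=\big(a_t\,w\cdot y\oplus B^{1/2}w\big)/\sqrt d.
\]
The two terms of $\phi$ are uncorrelated, because $\E g\sigma_\perp(g)=0$. By Mehler's formula,
\[
T:=\E_w\,\phi\otimes\phi=LL^*+N,
\]
where $N$ is the integral operator on $L^2(\nu,\xi)$ with kernel $\kappa(\hat y\cdot\hat y')$. We have $\Tr N=\kappa(1)$, and $\Tr T=a_t^2\E_{\nu,\xi}\gamma^2+\Tr B/d+\kappa(1)$ converges to a constant. Let $\Pi$ be the orthogonal projector of $\mathcal H$ onto the $n$-dimensional space of functions of $\nu$ alone.

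\begin{lemma}\label{lem:neuron}
The following quantities tend to zero:
\[
\text{(a) }\ \frac1p\sum_i\|\varphi(w_i)-\phi(w_i)\|^2,\qquad\text{(b) }\ \delta(\phi),\qquad\text{(c) }\ \sqrt d\,\Big\|N-\frac{v_t^2}{n}\Pi\Big\|_\F.
\]
\end{lemma}

\begin{proof}
(a) The variable $g=w_i\cdot\hat y$ is standard Gaussian and independent of $y$, and
\[
\varphi-\phi=\sigma(\gamma g)-\sigma(\Gamma_tg)-a_t(\gamma-\Gamma_t)g.
\]
This tends to zero in probability when $\sigma$ is continuous. The same follows for measurable $\sigma$ by Lusin's theorem, because the law of $\gamma g$ converges to that of $\Gamma_tg$ in total variation. By (iv) the convergence holds in $L^2$ on $\mathcal E_d$, and Markov's inequality gives (a).

(b) Suppose first that $\sigma_\perp$ is Lipschitz. Then $\phi:\R^d\to\mathcal H$ has Lipschitz constant $\Lambda$, with
\[
\Lambda^2\le C\big(\|\E_{\nu,\xi}\,\hat y\hat y^T\|+\E_{\nu,\xi}(\gamma-\Gamma_t)^2+1/d\big).
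\]
This tends to zero, since $\E\|\E_{\nu,\xi}\,\hat y\hat y^T\|_\F^2\le1/n+O(1/d)$ by Lemma~\ref{lem:angle}. For $0\preceq Q\preceq1$, the Poincar\'e inequality gives $\operatorname{Var}_w\langle\phi,Q\phi\rangle\le4\Lambda^2\E_w\|\phi\|^2\to0$.

In general, replace $\sigma_\perp$ by a Lipschitz function at Gaussian $L^2$ distance at most $\varepsilon$. This moves $\phi$ by at most $\varepsilon$ in $L^2(w;\mathcal H)$, and hence moves $\delta(\phi)$ by at most $2\varepsilon(2\sqrt{\Tr T}+\varepsilon)$. Let $\varepsilon\to0$.

(c) The operator $\Pi/n$ has kernel $1_{\nu=\nu'}$, so
\[
\E\|N-v_t^2\Pi/n\|_\F^2=\E\big(\kappa(\theta)-\kappa(\theta_t)1_{\nu=\nu'}\big)^2,\qquad\theta=\hat y\cdot\hat y'.
\]
Given $\nu=\nu'$, an event of probability $1/n$, we have $\theta\to\theta_t$. Since $\kappa$ is continuous on $[-1,1]$, this event contributes $o(1/n)$. Given $\nu\ne\nu'$, the points $y,y'$ are independent and $|\kappa(\theta)|\le\kappa(1)\theta^2$. By Lemma~\ref{lem:angle} this contributes $o(1/d)$.
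\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sm:main}

\begin{proof}
\textbf{Averaging over the neurons.}
We have $\|\varphi\otimes\varphi-\phi\otimes\phi\|_1\le\|\varphi-\phi\|(\|\varphi\|+\|\phi\|)$. So \eqref{eq:P1}, Cauchy--Schwarz and Lemma~\ref{lem:neuron}(a) allow us to replace $\varphi$ by $\phi$ in $F_d$. Lemma~\ref{lem:det}, applied given $X$, and Lemma~\ref{lem:neuron}(b) then give
\begin{equation}\label{eq:first}
F_d=\min_{q>0}\Big\{\ell q-1-\log q+\frac1p\log\det(1+pqT)\Big\}+o_\PP(1).
\end{equation}
Fix $q>0$ and put $T_0=LL^*+v_t^2\Pi/n$. Then $\Tr(T-T_0)=\kappa(1)-v_t^2=s_t^2$. By \eqref{eq:P2} and Lemma~\ref{lem:neuron}(c),
\begin{equation}\label{eq:defect}
\frac1p\log\det(1+pqT)=s_t^2q+\frac1p\log\det(1+pqT_0)+o_\PP(1).
\end{equation}

\textbf{Averaging over the samples.}
From the definition of $L$,
\[
L^*\Pi L=\frac{c_t}{nd}XX^T,\qquad L^*(1-\Pi)L=\frac{b_t^2+B}{d}.
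\]
Let $\ell'=1+\psi_pv_t^2q/\psi_n$ and $J=1+\psi_pq(b_t^2+B)$. Since $1+pqT_0=(1-\Pi)+\ell'\Pi+pqLL^*$, two uses of the identity $\det(1+MM')=\det(1+M'M)$ give
\[
\det(1+pqT_0)=(\ell')^n\det\Big(J+\frac{\psi_pqc_t}{\ell'n}XX^T\Big)=\det J\cdot\det\Big(\ell'+\frac{\psi_pqc_t}{n}X^TJ^{-1}X\Big).
\]
The last factor is a regularized Gram determinant of the $n$ i.i.d.\ vectors $(\psi_pqc_t/n)^{1/2}J^{-1/2}x^\nu$. For these vectors $\delta\to0$ by (ii). Lemma~\ref{lem:det} gives
\begin{equation}\label{eq:second}
\frac1p\log\det(1+pqT_0)=\min_{u>0}\Big\{\frac{\psi_n}{\psi_p}(\ell'u-1-\log u)+\frac1p\log\det\big(J+\psi_pqc_tu\,\Sigma\big)\Big\}+o_\PP(1).
\end{equation}
By (i), the last log-determinant converges to the integral term of $S$. In \eqref{eq:first} and \eqref{eq:second}, with probability tending to one, the minimizers stay in a fixed compact subset of $(0,\infty)$ and the objectives are uniformly Lipschitz on compact sets. Pointwise limits therefore pass through both minima. Combining \eqref{eq:first}--\eqref{eq:second} proves \eqref{eq:free}.

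\textbf{Differentiating.}
As a function of $(\log q,\log u)$, the action $S$ is a sum of exponentials, linear terms and logarithms of sums of exponentials. It is coercive and its Hessian is positive definite. So it has a single critical point, which depends smoothly on the parameters, and the derivatives of $F$ are the partial derivatives of $S$ at that point.

Take $\alpha=\beta=0$ and $z=-\ell$. For any $q,u>0$, define $r,s$ by \eqref{eq:rs}. Since $1+\psi_pq(b_t^2+c_tu\lambda)=q(\hat s+\lambda\hat r)$, we find
\begin{gather*}
\partial_\ell S=q,\qquad\partial_\alpha S=s,\qquad\partial_\beta S=r,\qquad \partial_uS=v_t^2q+c_tr+\frac{\psi_n}{\psi_p}\Big(1-\frac1u\Big),\\
\psi_p\,\partial_qS=\psi_p(s_t^2-z)+\psi_pv_t^2u+\frac{1-\psi_p}{q}-\frac s{q^2}.
\end{gather*}
Thus positive solutions of \eqref{eq:u}--\eqref{eq:q} correspond exactly to critical points of $S$. There is one such solution, and it is $(q,s,r)=\nabla F(\ell,0,0)$.

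At finite $d$ we likewise have $(q_d,s_d,r_d)(-\ell)=\nabla F_d(\ell,0,0)$. The second derivative of $F_d$ in each of its variables is bounded in absolute value by $\|M\|^2/\ell^2=O_\PP(1)$, where $M$ is $I_p$, $WW^T/d$ or $W\Sigma W^T/d$. Forward difference quotients thus approximate $\nabla F_d$ uniformly in $d$, and \eqref{eq:free} implies $\nabla F_d\to\nabla F$. This proves the claims for $z<0$.

\textbf{Complex $z$.}
The functions $q_d,r_d,s_d$ are Stieltjes transforms of positive measures on $[0,\infty)$ whose masses converge. Apply Helly's theorem and the identity theorem along subsequences on which the masses, and the values at negative rationals, converge almost surely. It follows that the three measures converge vaguely to deterministic limits, and that their transforms converge on $\mathbb C\setminus[0,\infty)$. The equation $\partial_qS=0$ and $u\le1$ give $1/q(-\ell)\le\ell+C$, so $\rho$ has mass one.

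For $\operatorname{Im}z>0$ we have $\operatorname{Im}q,\operatorname{Im}r>0$. Hence the right side of \eqref{eq:u} is nonzero, and $\operatorname{Im}(\hat s+\lambda\hat r)\le\operatorname{Im}(1/q)<0$. All terms of the equations are therefore analytic, and the equations extend from $z<0$ by the identity theorem and conjugation. The last claim is Stieltjes inversion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bulks}}\label{sm:bulks}

We use one more classical fact \cite[Theorem II.13]{DS}. The $\min(k,m)$ singular values of a $k\times m$ standard Gaussian matrix lie in $[|\sqrt k-\sqrt m|-\eta,\ \sqrt k+\sqrt m+\eta]$ with probability at least $1-2e^{-\eta^2/2}$. The matrix bounds below hold with probability tending to one.

\begin{proof}
The hypotheses give $b_t^2,v_t^2,s_t^2>0$. We take $B=0$.

\textbf{Gaussian equivalence as a consequence.}
Let $X'$ have $n$ i.i.d.\ $\mathcal N(0,\Sigma)$ columns, take $W,X',\Omega$ independent, and set
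\[
G=a_te^{-t}\frac{WX'}{\sqrt d}+v_t\Omega,\qquad K=\frac{GG^T}{n}+b_t^2\frac{WW^T}{d},\qquad\tilde K=a_t^2\frac{W\Sigma_tW^T}{d}.
\]
With data $X'$, the matrix $K$ is the Gram matrix of the vectors $Lw_i+v_t\Omega_{i\nu}\in\mathcal H$. Given $X'$, they are Gaussian with covariance $T_0$, so $\delta\le\sqrt2\|T_0\|_\F\to0$. Lemma~\ref{lem:det} and \eqref{eq:second} give $\frac1p\log\det(K+s_t^2+\ell)\to F(\ell,0,0)$. Hence $K+s_t^2$ has limit law $\rho$.

For $\tilde U$, let $y$ be a fresh noisy sample in the definition of $\mathcal H$. The event $\nu=\nu'$ disappears, so Lemma~\ref{lem:neuron} holds with $\Pi=0$. Then \eqref{eq:first} and \eqref{eq:defect} hold with $T_0=LL^*$ and with $\kappa(1)$ in place of $s_t^2$. Since $\tilde K$ is the Gram matrix of the $Lw_i$, the matrices $\tilde U$ and $\tilde K+s_t^2+v_t^2$ have the same limit law. It has the form stated in (c), because $\tilde K$ has rank $d$.

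\textbf{Delta peak.}
Suppose $\rho$ has an atom at $\lambda_0$, and let $z=\lambda_0+i\eta$ with $\eta\downarrow0$. Then $(\lambda_0-z)q\to\rho(\{\lambda_0\})$ and $\operatorname{Im}q\to\infty$. By \eqref{eq:u}, $u\to0$. Thus $\hat r\to0$ and $\hat s\to b_t^2\psi_p$, so $r$ and $s$ stay bounded. Now \eqref{eq:u} gives $v_t^2uq\to\psi_n/\psi_p$. Multiplying \eqref{eq:q} by $q/\psi_p$, we obtain
\[
(s_t^2-z)\,q\longrightarrow1-\frac{1+\psi_n}{\psi_p}.
\]
As $|q|\to\infty$, this forces $\lambda_0=s_t^2$ and identifies the mass. Conversely, the atom exists when this number is positive, because $\operatorname{rank}K\le n+d$. Define $\rho_2$ as the limit law of the $d$ largest eigenvalues of $K+s_t^2$, and $\rho_1$ as the normalized remainder of the atomless part of $\rho$.

\textbf{First bulk.}
The quadratic forms of $K$ and $v_t^2\Omega\Omega^T/n$ agree on $\ker W^T$, which has codimension $d$. By Cauchy interlacing, their numbers of eigenvalues above any level differ by at most $d$. Hence $\rho_1$ is supported in $[s_t^2,\lambda_+]$. Moreover, for $I=(\lambda,\infty)$ with $\lambda>s_t^2$,
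\[
\big|\min(\psi_n,\psi_p-1)\,\rho_1(I)+\rho_2(I)-\psi\,\rho_{\rm MP}(I)\big|\le1.
\]
Since $0\le\psi-\min(\psi_n,\psi_p-1)\le1$, this proves (b).

Next, $\|X'\|^2\le Cn$ gives $v_t^2\Omega\Omega^T/n\preceq2GG^T/n+C\,WW^T/d\preceq C'K$. So the $p\times(n+d)$ Gaussian matrix $Z=[\Omega,W]$ satisfies $ZZ^T/n\preceq CK$. If $\psi_p\ge4\psi_n$, then $n+d\le p/2$, and the $n+d$ nonzero eigenvalues of $K$ are at least $\psi_p/(C\psi_n)$. This proves (a) for $\rho_1$.

\textbf{Second bulk.}
The bounds $b_t^2WW^T/d\preceq K\preceq C\psi_p$ prove (a) for $\rho_2$ and place it strictly above the atom. Furthermore,
\[
K-\tilde K=\frac{c_t}{d}W\Big(\frac{X'X'^T}{n}-\Sigma\Big)W^T+\frac{a_te^{-t}v_t}{n\sqrt d}\big(WX'\Omega^T+\Omega X'^TW^T\big)+\frac{v_t^2}{n}\Omega\Omega^T.
\]
Up to constants, the three norms are at most $\psi_p/\sqrt{\psi_n}$, $\ \psi_p/\sqrt{\psi_n}+\sqrt{\psi_p}$ and $1+\psi_p/\psi_n$. So $\|K-\tilde K-v_t^2\|\le C\psi_p/\sqrt\psi$, and Weyl's inequality gives (c).

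\textbf{The peak does not affect the losses.}
Let $\Xi:\R^d\to\mathcal H$ be the isometry $e\mapsto e\cdot\xi$. The rows of $V$ are $\Xi^*\varphi(w_i)$, so $VV^T\preceq U$. We have $\Xi^*L=b_t/\sqrt d$ and $\Pi\Xi=0$. Hence
\[
\E_w\|\Xi^*\phi(w)-b_tw/\sqrt d\|^2=\Tr\Xi^*N\Xi\le\sqrt d\,\|N-v_t^2\Pi/n\|_\F\to0.
\]
With Lemma~\ref{lem:neuron}(a), this gives $\|V-b_tW/\sqrt d\|_\F^2=o_\PP(d)$. Now $\|P_\varepsilon W\|_\F^2/(pd)$ is the mass of $[s_t^2-\varepsilon,s_t^2+\varepsilon]$ under the measure with transform $s_d$. The limit of that measure has no atom at $s_t^2$, since $s(s_t^2+i\eta)$ stays bounded. So $\|P_\varepsilon V\|_\F^2/d\to0$ as $d\to\infty$ and then $\varepsilon\to0$.

Take $\varepsilon<s_t^2/2$ and let $R=\sqrt{\Delta_t/p}\,A(\tau)P_\varepsilon$. By \eqref{eq:flow} and $VV^T\preceq U$, we have $\|R\|\le C$ and $\|R\|_\F\le C\|P_\varepsilon V\|_\F$ for all $\tau$. By the triangle inequality, the square of the difference in (d) is at most $\Tr(RMR^T)/d$, where $M=U$ or $\tilde U$. For $M=U$ this is at most $C\|R\|_\F^2/d$. For $M=\tilde U$ and any $k>0$, it is at most
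\[
k\|R\|_\F^2/d+C\Tr(\tilde U-k)_+/d.
\]
By Lemma~\ref{lem:neuron}(a) and (b), $\Tr\tilde U/p\to\mu_1^2+\kappa(1)$, which is the mean of the limit law of $\tilde U$. The last term therefore tends to zero once $k$ lies above the support of that law. This proves (d).
\end{proof}

\section{Discussion of the assumptions}\label{sm:hyp}

\paragraph*{Sub-Gaussian tails cannot replace (ii).}
Let $x$ be $0$ or $\mathcal N(0,2I_d)$, each with probability $1/2$, and let $\sigma(h)=h$. Then $x$ is sub-Gaussian with $\Sigma=I_d$, so all hypotheses printed in \cite{BUBM} hold. Here $U=W(e^{-2t}XX^T/n+\Delta_t)W^T/d$. Its limit law is that of standard Gaussian data with $\psi_n/2$ in place of $\psi_n$. For standard Gaussian data, the second moment of the limit law is $1+\psi_p(1+e^{-4t}/\psi_n)$. The two laws differ, so the equations fail for $x$.

\paragraph*{When (iv) holds.}
The derivation in \cite{BUBM} takes for granted that $\Tr U/p\to\E\sigma(\Gamma_tg)^2$. Under (i)--(iii) this implies (iv). Indeed, let $\mathcal E_d$ be the event that $\Tr U/p$ exceeds its limit by at most a slowly vanishing $\varepsilon_d$. Then the nonnegative variables $1_{\mathcal E_d}\sigma(h)^2$ converge in law together with their means, so they are uniformly integrable. Condition (iv) can also be checked directly in two cases.

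First, suppose $\sigma$ is polynomially bounded and the coordinates of $x$ are uniformly sub-Gaussian. By Jensen's inequality all moments of $\gamma$ are bounded, so $\sigma(h)$ is bounded in $L^4$. This gives (iv) for both training and fresh samples.

Second, let $\sigma$ be any function as in (iii), and suppose $\max_\nu|\|x^\nu\|^2/d-\sigma_x^2|\le1/\log d$ with probability tending to one. This holds for Gaussian data with $\Tr\Sigma/d=\sigma_x^2$. Let $\mathcal E_d$ require in addition that $|\|w_i\|^2/d-1|\le1/\log d$ and $|w_i\cdot x^\nu|\le C\sqrt{d\log d}$ for all $i,\nu$. On $\mathcal E_d$, the density of $h$ given $W,X,i,\nu$ is at most twice that of
\[
\mathcal N\big(e^{-t}w_i\cdot x^\nu/\sqrt d,\ \Delta_t(1+1/\log d)\big).
\]
For $|h|\ge C'\sqrt{\log d}$ with $C'$ large, this is at most a constant times the $\mathcal N(0,\Gamma_t^2)$ density, because $\Delta_t<\Gamma_t^2$. For smaller $|h|$, averaging over $w_i$ gives a centered Gaussian density of variance $\Gamma_t^2+O(1/\log d)$, which obeys the same bound. This proves (iv).

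The statements on $\tilde U$ need a tail condition beyond (iii) even to make sense. For standard Gaussian data and $\sigma(h)=\operatorname{sgn}(h)\,e^{h^2/4}/(1+|h|)$, we have $\tilde U_{ii}=\infty$ whenever $\|w_i\|^2>d$.

\paragraph*{Centering.}
We center $\sigma$ at the scale $\Gamma_t$ of its argument. This agrees with the condition $\E\sigma(g)=0$ of \cite{BUBM} when $\sigma$ is odd or $\sigma_x=1$. Subtracting a constant from $\sigma$ changes $U$ by a matrix of rank at most two. So Theorem~\ref{thm:main}, with the constants \eqref{eq:const}, holds without any centering.

\paragraph*{The left edge of the first bulk.}
Take $\Sigma=I_d$, $\psi_p\gg\psi_n\gg1$ and Gaussian data, and let $\hat\Sigma=XX^T/n$. The functions
\[
\sqrt{\Delta_t}\;w\cdot x^\nu-e^{-t}(\hat\Sigma w)\cdot\xi,\qquad w\in\R^d,
\]
form a $d$-dimensional subspace of the range of $T_0$ on which $L^*$ vanishes. On it, the Rayleigh quotient of $T_0$ is $(\Delta_t+O(\psi_n^{-1/2}))\,v_t^2/n$. In an orthonormal basis of that range, $K=ZT_0Z^T$ for a standard Gaussian $Z\in\R^{p\times(n+d)}$. So $d$ of the nonzero eigenvalues of $K$ are at most $(\Delta_t+o(1))\,v_t^2\psi_p/\psi_n$, whereas $\lambda_--s_t^2\sim v_t^2\psi_p/\psi_n$. A fraction at least $1/\psi_n$ of $\rho_1$ thus lies below $\lambda_-$, and the order of the error in Theorem~\ref{thm:bulks}(b) is sharp. This is consistent with the additional small bulk found by replicas in \cite{Nico}.

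\end{document}
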